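# A short proof that the influence coverage optimization problem is NP-hard

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Influence Coverage Optimization Problem (ICOP) asks where to place circular Geo-fences, and how to spend a budget on influence rates, so that a social network is activated quickly. Akhgar and Borrero (2024) proved that it is *NP*-hard in the static coverage mode by appealing to the hardness of covering points in the plane with equal circles. We give a direct reduction from Vertex Cover that needs no geometric hardness theorem and no planar gadgets. Each edge of the graph becomes two nodes that influence each other, and all nodes are placed on a line. Thus, the ICOP is *NP*-hard even with collinear nodes, equal radii, and network components of size two. A small modification shows that, unless *P = NP*, no polynomial-time algorithm approximates the problem within any fixed power of the number of nodes, even when the network is a bidirected path with positive rates.

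**KEYWORDS:** Influence maximization; Geo-fences; computational complexity; vertex cover

## 1. Introduction

A location-based advertisement can reach a customer in two ways. The customer may enter the area where the advertisement is shown, or may hear about it from someone who did. For example, if two friends live in distant neighborhoods and reliably share what they see, then a retailer can reach both by advertising in either neighborhood.

Akhgar and Borrero (2024) introduced the ICOP to model such decisions. Their Theorem 1 states that the problem is *NP*-hard when each customer has a fixed location. They derive it from the *NP*-completeness of covering a planar point set with equal circles (Fowler *et al.*, 1981). The combinatorial difficulty of that argument lies in the cited theorem, whose proof simulates a Boolean formula by an arrangement of points in the plane.

This note observes that the two friends in the example already supply all the difficulty that is needed. The requirement to advertise in at least one of two neighborhoods is exactly the constraint that an edge imposes in Vertex Cover. The contributions are the following:

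1. We prove the *NP*-hardness theorem of Akhgar and Borrero (2024) directly. The only result we use is the *NP*-completeness of Vertex Cover, and the only geometry is that a circle cannot contain two points farther apart than its diameter.
2. We adapt the construction to networks that are bidirected paths with positive rates. Unless *P = NP*, this rules out polynomial approximation factors, both for the ICOP objective and for the expected time to activate the network.

Section 2 reviews related work, Section 3 defines the problem and states the theorem, and Section 4 gives the extensions. Section 5 concludes, and the Appendix contains complete proofs.

## 2. Literature review

### 2.1. Influence maximization models

Kempe *et al.* (2003) proved that seed selection is *NP*-hard, using Set Cover for the independent cascade model and Vertex Cover for the linear threshold model. In those models the decision-maker chooses nodes rather than locations. Akhgar and Borrero (2024) added location decisions to the Markovian framework of Borrero *et al.* (2021). Theirs is the only previous hardness proof for the ICOP that we know of. Its details are in an online supplement that we have not consulted, so our comparison relies on the description in Section 3.2 of their article.

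### 2.2. Geometric covering problems

Fowler *et al.* (1981) established the hardness of planar covering by a reduction from 3-SAT, in which chains of points act as wires and special configurations implement crossings and clauses. The second dimension matters there, since points on a line can be covered optimally with equal intervals by a greedy sweep.

Covering on a line becomes hard when the points come in pairs and only one point of each pair must be covered. Arkin *et al.* (2015, 2018) studied such problems and used a reduction from Vertex Cover. Acharyya *et al.* (2016, Appendix A.1) adapted it to unit intervals by spacing the vertices along a line and turning each edge into a pair of points. Bergren *et al.* (2022) obtained finer hardness results for this problem.

The layout of our instance is the one described by Acharyya *et al.* (2016), with coincident points moved apart, and we claim no novelty for it. What we add is that a two-node cycle makes the ICOP objective enforce the "one point of each pair" condition. We do not invoke any of these geometric results in the proof.

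## 3. Problem formulation

This section recalls the model of Akhgar and Borrero (2024) and explains the reduction.

### 3.1. Definition of ICOP

An instance consists of a directed network $G=(N,A)$ with $n=|N|$ nodes, a rectangle $R$ in the plane, and a non-empty finite set $F$ of fences with radii $q_f>0$. Each node $k$ has a location $p_k\in R$ and a rate $\delta_k\ge 0$. Each arc $(\ell,k)$ has rate parameters $d_{\ell k},g_{\ell k}\ge 0$ and a cost $c_{\ell k}$.

The decisions are a *placement* $\boldsymbol\alpha=(\alpha_f:f\in F)$ of the fence centers in $R$ and a vector $\boldsymbol\eta\ge \mathbf 0$ with $\sum_{(\ell,k)\in A}c_{\ell k}\eta_{\ell k}\le 1$. In the *static coverage mode*, fence $f$ covers node $k$ when $\|\alpha_f-p_k\|\le q_f$. Let $n_k(\boldsymbol\alpha)$ count the fences that cover $k$.

A state is a vector $\boldsymbol s\in\{0,1\}^N$, where $s_k=1$ means that $k$ is active. All nodes start inactive, and activation is permanent. An inactive node $k$ is activated at rate $\delta_k$ by each fence covering it, and at rate $d_{\ell k}\eta_{\ell k}+g_{\ell k}$ by each active in-neighbor $\ell$, through independent exponential clocks. The resulting Markov chain leaves state $\boldsymbol s$ at rate

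$$
r(\boldsymbol s)=\sum_{k:\,s_k=0}\Big(\delta_k\,n_k(\boldsymbol\alpha)+\sum_{\ell:\,(\ell,k)\in A}s_\ell\,(d_{\ell k}\eta_{\ell k}+g_{\ell k})\Big). \tag{1}
$$

The ICOP is the problem of maximizing the smallest exit rate among the states that still have an inactive node:

$$
\lambda^*=\max_{\boldsymbol\alpha,\boldsymbol\eta}\ \lambda(\boldsymbol\alpha,\boldsymbol\eta),\qquad \lambda(\boldsymbol\alpha,\boldsymbol\eta)=\min_{\boldsymbol s\ne\mathbf 1}r(\boldsymbol s). \tag{2}
$$

This is problem (2) of Akhgar and Borrero (2024), with the objective written out as in their Section 3.1 and their constraint (4b).

### 3.2. NP-hardness of ICOP

Given a simple graph $H$ and a positive integer $\kappa$, Vertex Cover asks whether some set of at most $\kappa$ vertices contains an endpoint of every edge. This problem is *NP*-complete (Karp, 1972).

We give each vertex of $H$ its own site on a line. One fence can cover a whole site, but cannot reach two sites. Each edge becomes two nodes, one at the site of each endpoint, that influence each other and nobody else. Such a pair can be activated precisely when a fence covers one of its members, so the fences must select a vertex cover.

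**Theorem 1.** *The ICOP is NP-hard in the static coverage mode. More precisely, it is NP-hard to distinguish $\lambda^*\ge1$ from $\lambda^*=0$, even if the nodes lie at distinct integer points of a line, all fences have the same radius, $G$ is a disjoint union of two-node cycles, and all $\delta_k$ and $g_{\ell k}$ equal one.*

All numbers in the reduction are polynomially bounded integers, so the hardness is strong.

## 4. Extensions

This section modifies the instance of Theorem 1 in two ways. Neither is needed for the proof of that theorem.

### 4.1. Connected networks and approximation

Akhgar and Borrero (2024) also describe the objective as the smallest *non-zero* absolute eigenvalue of the generator. The generator is triangular with diagonal entries $-r(\boldsymbol s)$, so this quantity is

$$\lambda^+=\min\{r(\boldsymbol s):r(\boldsymbol s)>0\}.$$

It agrees with $\lambda$ whenever $\mathbf 1$ is the only absorbing state. The next result shows that hardness holds under either reading. It also applies to the expectation of the network activation time $T$, the time at which the chain reaches $\mathbf 1$.

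**Proposition 1.** *Fix an integer $a\ge1$ and one of three objectives: maximizing $\lambda$, maximizing $\lambda^+$, or minimizing $E[T]$. In the static coverage mode, it is NP-hard to find a solution within a factor $n^a$ of the optimum. This holds even if the nodes are collinear, the radii are equal, $G$ is a bidirected path, and all $\delta_k$ and $g_{\ell k}$ are positive.*

### 4.2. Other coverage modes

In the *segment* and *piece-wise* coverage modes, each node is associated with a segment or a polygonal path, and a fence covers the node if it contains a point of that set. Akhgar and Borrero (2024) note that hardness carries over to these modes. Our construction does so without degenerate segments.

**Remark 1.** In the Appendix, replace each location $(x,0)$ with the segment from $(x,0)$ to $(x,1)$, which is also a polygonal path with one piece. Distances between nodes are unchanged, and a fence that covered $(x,0)$ covers the segment. The proofs therefore apply to both modes.

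## 5. Conclusions

The *NP*-hardness of the ICOP follows from Vertex Cover by replacing each edge with two nodes that influence each other. The argument shows that the interaction between coverage and influence is a source of hardness in itself, even for collinear nodes. Planar covering remains a separate source: it makes the problem hard on networks with no arcs, a special case that our reduction does not address and that Theorem 1 does not require.

## Appendix: Proofs

### Proof of Theorem 1

Let $H$ have vertices $1,\dots,h$ and edges $e_1,\dots,e_b$. We may assume that $b\ge2$ and $1\le\kappa\le h$.

For each edge $e_j=\{u,v\}$, create a *pair* of nodes $(u,j)$ and $(v,j)$, joined by an arc in each direction. Place each node $(v,j)$ at the point $(3bv+j,\,0)$. Use $\kappa$ fences of radius $b$, and let $R=[0,3b(h+1)]\times[0,1]$. Set all $\delta_k$, $g_{\ell k}$, and $c_{\ell k}$ to one and all $d_{\ell k}$ to zero, so that $\boldsymbol\eta$ has no effect. This takes polynomial time.

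*Suppose that $H$ has a vertex cover of size at most $\kappa$.* Enlarge it to exactly $\kappa$ vertices, and center a fence at $(3bv,0)$ for each of its vertices $v$. This fence covers every node $(v,j)$, because $1\le j\le b$. Hence every pair contains a covered node.

Given a state $\boldsymbol s\neq\mathbf 1$, choose a pair with an inactive node. If the other node is active, their arc contributes one to (1). If both are inactive, the covered one contributes at least one to (1). In both cases $r(\boldsymbol s)\ge1$, and so $\lambda^*\ge1$.

*Suppose that $H$ has no such vertex cover*, and consider any placement. Nodes $(u,i)$ and $(v,j)$ with $u\ne v$ are at distance at least $3b-(b-1)>2b$, so no fence covers both. Therefore, at most $\kappa$ vertices $v$ have a covered node $(v,j)$. These vertices miss some edge, and neither node in the pair of that edge is covered.

Let $\boldsymbol s$ be the state in which only these two nodes are inactive. No fence covers them and no arc enters the pair from outside, so $r(\boldsymbol s)=0$. Since the placement was arbitrary, $\lambda^*=0$. ∎

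### Proof of Proposition 1

Start from the instance above, and let $\varepsilon=1/(4n^{a+1})$. Write $e_j=\{u_j,v_j\}$. For $j=1,\dots,b-1$, join $(v_j,j)$ and $(u_{j+1},j+1)$ by arcs in both directions, with $g_{\ell k}=\varepsilon$, $d_{\ell k}=0$, and $c_{\ell k}=1$. The network is now a bidirected path. Since $b\ge2$, each pair is entered by one or two of the new arcs.

Call a placement *good* if it covers a node of every pair. The proof of Theorem 1 shows that a good placement exists if and only if $H$ has a vertex cover of size at most $\kappa$.

Under a good placement, $r(\boldsymbol s)\ge1$ for all $\boldsymbol s\neq\mathbf 1$, because the new arcs can only increase (1). The chain reaches $\mathbf 1$ after $n$ jumps, and each takes expected time at most one. Thus,

$$\lambda=\lambda^+\ge1\qquad\text{and}\qquad E[T]\le n. \tag{3}$$

Under any other placement, some pair is uncovered. The state in which only this pair is inactive has exit rate $\varepsilon$ or $2\varepsilon$. Moreover, the first activation in the pair must come through a new arc. Hence $T$ is at least the minimum of one or two independent exponential variables of rate $\varepsilon$. Thus,

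$$\lambda\le\lambda^+\le2\varepsilon<n^{-a}\qquad\text{and}\qquad E[T]\ge\frac1{2\varepsilon}>n^{a+1}. \tag{4}$$

By (3) and (4), if a good placement exists, then every solution within a factor $n^a$ of the optimum has a good placement, for each of the three objectives. Whether a given placement is good can be checked in polynomial time. Running the approximation algorithm and checking its output therefore decides Vertex Cover. ∎

## References

Acharyya, A., Nandy, S.C., Pandit, S. and Roy, S. (2016) Covering segments with unit squares. arXiv:1607.07256.

Akhgar, M. and Borrero, J.S. (2024) The influence coverage optimization problem. *IISE Transactions*, **56**(11), 1162–1175.

Arkin, E.M., Banik, A., Carmi, P., Citovsky, G., Katz, M.J., Mitchell, J.S.B. and Simakov, M. (2015) Conflict-free covering, in *Proceedings of the 27th Canadian Conference on Computational Geometry*, pp. 17–22.

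Arkin, E.M., Banik, A., Carmi, P., Citovsky, G., Katz, M.J., Mitchell, J.S.B. and Simakov, M. (2018) Selecting and covering colored points. *Discrete Applied Mathematics*, **250**, 75–86.

Bergren, D., Eiben, E., Ganian, R. and Kanj, I. (2022) On covering segments with unit intervals. *SIAM Journal on Discrete Mathematics*, **36**(2), 1200–1230.

Borrero, J.S., Akhgar, M. and Krokhmal, P.A. (2021) A scalable Markov chain framework for influence maximization in arbitrary networks. *IEEE Transactions on Network Science and Engineering*, **8**(3), 2372–2387.

Fowler, R.J., Paterson, M.S. and Tanimoto, S.L. (1981) Optimal packing and covering in the plane are NP-complete. *Information Processing Letters*, **12**(3), 133–137.

Karp, R.M. (1972) Reducibility among combinatorial problems, in *Complexity of Computer Computations*, Plenum Press, New York, NY, pp. 85–103.

Kempe, D., Kleinberg, J. and Tardos, É. (2003) Maximizing the spread of influence through a social network, in *Proceedings of the Ninth ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, ACM, New York, NY, pp. 137–146.
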